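# SMOOTHED STOCHASTIC FISTA: HOW OLD CAN THE GRADIENT BE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a likelihood is intractable, successive Monte Carlo estimates of its gradient are often averaged. We ask how much of this averaging FISTA can bear on convex composite problems. For fixed weights with a finite third moment, the answer is governed by the mean age of the averaged gradients, and the critical age is half an iteration. Below it, a small constant step size preserves the rate $O(1/n^2)$, under the usual conditions on biased Monte Carlo errors. Above it, every constant step size leads to divergence on some strongly convex negative log-likelihood, even with exact gradients. For exponential smoothing with weight $\delta$, the threshold is $\delta=2/3$: over power-law step sizes, the supremum of the guaranteed rate exponents drops there from $2$ to $1$. For weights of order $n^{-\mathsf b}$, $0<\mathsf b<1$, and the standard FISTA momentum, this supremum is $1-\mathsf b$.

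*Index Terms*: Stochastic Approximation, Proximal-Gradient algorithms, Nesterov acceleration, gradient averaging, convex interpolation.

## 1. INTRODUCTION

Penalized inference leads to problems of the form

$$\operatorname{argmin}_{\theta\in\mathbb R^d}\ \big(f(\theta)+g(\theta)\big),\tag{1}$$

which we study under the following assumption.

**A1** *$f:\mathbb R^d\to\mathbb R$ is convex with an $L$-Lipschitz gradient; $g$ is proper, convex and lower semi-continuous; $f+g$ has a minimizer $\theta_\star$.*

Set $F:=f+g-\min(f+g)$. For the case where $\nabla f$ has to be simulated, Fort, Risser, Atchadé and Moulines [1] compare two improvements of the Proximal-Gradient algorithm. The first is the momentum of FISTA [2], for which they obtain $F(\theta_n)=O(1/n^2)$. The second is a running average of the Monte Carlo estimates [3], which performs best in their experiment. They leave the combination of the two open.

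An average of past gradients is less noisy than the last one, but it is out of date. We ask *how old it may be before acceleration is lost*. Section 3 locates the threshold, and Section 4 determines which rates remain available beyond it. The proofs are in Section 5.

## 2. SMOOTHED GRADIENTS IN MODELS WITH INTRACTABLE LIKELIHOOD

Consider an exponential family $\pi_\theta(\mathrm dx)\propto e^{\langle\theta,S(x)\rangle}\pi_0(\mathrm dx)$, such as the binary graphical model of [1]. The normalized negative log-likelihood has gradient $\int S\,\mathrm d\pi_\theta-\bar s$, where $\bar s$ is the observed mean of $S$. Averaging the simulated statistics as in [1, Eq. (21)], a device inherited from the SAEM algorithm [4], then amounts to replacing the gradient estimates $H_n$ by

$$G_n:=(1-\delta_n)G_{n-1}+\delta_nH_n,\qquad G_0:=H_0.\tag{2}$$

We also consider arbitrary fixed weights $w_j\ge0$ with sum one:

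$$G_n:=\sum_{j\ge0}w_jH_{n-j},\qquad H_k:=H_0\ \text{ for }k\le0.\tag{3}$$

Their *mean age* is $\ell:=\sum_jjw_j$. The recursion (2) with $\delta_n=\delta$ corresponds to the geometric weights $w_j=\delta(1-\delta)^j$, for which $\ell=1/\delta-1$.

Fix $\vartheta_0=\theta_0$ in the domain of $g$ and a vector $H_0$. Smoothed FISTA is defined, for $n\ge1$, by

$$\begin{aligned}H_n&=\nabla f(\vartheta_{n-1})+\eta_n,\\ \theta_n&=\operatorname{Prox}_{\gamma_n,g}(\vartheta_{n-1}-\gamma_nG_n),\\ \vartheta_n&=\theta_n+\beta_n(\theta_n-\theta_{n-1}),\qquad\beta_n:=(t_{n-1}-1)/t_n,\end{aligned}\tag{4}$$

where $\operatorname{Prox}_{\gamma,g}(x)$ minimizes $g+\|\cdot-x\|^2/(2\gamma)$. Set $\eta_0:=H_0-\nabla f(\theta_0)$. We call the algorithm *exact* when $\eta_n=0$ for all $n\ge1$. In general the errors are random and biased.

**A2** *The errors are adapted to a filtration $\{\mathcal F_n\}$. For some $\sigma\ge0$ and batch sizes $m_n\ge1$,*

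$$\mathbb E\big\|\mathbb E[\eta_n|\mathcal F_{n-1}]\big\|^2\le\frac{\sigma^2}{m_n^2},\qquad\mathbb E\|\eta_n\|^2\le\frac{\sigma^2}{m_n}\qquad(n\ge1).$$

*The sums $\Sigma_1:=\sum_nn\gamma_n/m_n$ and $\Sigma_2:=\sum_nn^2\gamma_n^2/m_n$ are finite.*

For $t_n=1+n/2$, A2 follows from the conditions (13)–(15) of [1]. See [5, Proposition 5] for MCMC samplers that satisfy the moment bounds. Our positive results take the form

$$\mathbb E\Big[\sup_{n\ge1}\gamma_nn^2F(\theta_n)\Big]\le C\,\mathcal B,\tag{5}$$

where $\mathcal B:=\|\theta_0-\theta_\star\|^2+\gamma_1^2\|\eta_0\|^2+\sigma^2(\Sigma_1^2+\gamma_1\Sigma_1+\Sigma_2)$. This gives the rate $1/(\gamma_nn^2)$ both almost surely and in expectation.

## 3. SMOOTHED FISTA WITH A CONSTANT STEP SIZE

In this section $\gamma_n=\gamma$ and $G_n$ is given by (3).

**Theorem 1** *Assume A1, A2, $t_n=1+n/2$, $\sum_jj^3w_j<\infty$ and $\ell<1/2$. There is $c_w\in(0,1]$, depending only on $w$, such that (5) holds whenever $\gamma L<c_w$. The constant $C$ depends only on $w$ and $\gamma L$. For geometric weights one can take $c_w=1-2\ell=3-2/\delta$.*

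**Theorem 2** *Assume $1/2<\ell<\infty$. Let $L,\gamma>0$, and let $\{\beta_n\}$ be any sequence in $[0,1]$ with limit $1$. There exist a point $\theta_0\in\mathbb R^3$ and a strongly convex $f$ with $L$-Lipschitz gradient such that the exact algorithm, with $g=0$ and $H_0=\nabla f(\theta_0)$, satisfies*

$$\liminf_n\|\theta_n\|^{1/n}>1.$$

*Moreover, $f$ can be chosen as the negative log-likelihood of an exponential family.*

For independent errors of equal variance, (2) with $\delta_n=\delta$ asymptotically multiplies the variance by $\delta/(2-\delta)$. Thus an exponential smoothing that more than halves the variance already destroys the convergence guarantee, however small the constant step size.

Theorem 1 extends the rate of [1] from $\ell=0$ to $\ell<1/2$. It does not follow from the perturbation analyses [1, 6, 7]. These require a weighted summability of the gradient errors, while the error due to the lag is generated by the iterates and has no such bound a priori.

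The closest positive result we know is due to Shi, Du, Jordan and Su [8]. For $g=0$, exact gradients and small steps, they show that a Nesterov scheme remains accelerated when its gradient correction term is multiplied by a factor larger than $1/2$. To first order, a lag $\ell$ acts like the factor $1-\ell$, so the two conditions agree. Theorem 1 handles infinite memory, a penalty and biased errors, and Theorem 2 supplies the converse. The treatment of successive increments in our proof is in the spirit of [9].

Divergence caused by mini-batch sampling is shown in [10], and the stability of methods with memory on quadratic problems is studied in [11]. The mechanism in Theorem 2 is different. It involves no sampling, and its spirals come from a quadratic function only when $\ell\ge1$ (this is the case $\chi=0$ in Section 5.4). We borrow from Goujaud, Taylor and Dieuleveut [12] the idea of interpolating a convex function along roots of unity. They construct cycles of the stationary heavy-ball method. Here the orbit expands, the coefficients vary with $n$, and the algorithm starts from rest.

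## 4. BEYOND THE THRESHOLD

Can smaller steps or a weaker momentum restore acceleration? Let $G_n$ be given by (2), and let

$$\gamma_n=\gamma_\star n^{-\mathsf a},\qquad\delta_n=\delta_\star n^{-\mathsf b},\qquad t_n=(1+n/2)^{\mathsf s},$$

with $0<\gamma_\star L\le1$, $0<\delta_\star<1$, $\mathsf a\ge0$, $0\le\mathsf b<1$ and $0<\mathsf s\le1$.

**Theorem 3**

*a) Assume A1, A2, $\mathsf s=1$ and $1+\mathsf b<\mathsf a<2$. Then (5) holds, with $C$ depending only on $\mathsf a,\mathsf b,\delta_\star$.*

*b) Assume $\mathsf b>0$ and $\mathsf a<\mathsf s+\min(\mathsf b,\mathsf s)$. Run the exact algorithm with $g=0$ and $f=L\|\cdot\|^2/2$ on $\mathbb R^2$, from any non-collinear $\theta_0,H_0$. Then $\max_{n-2\le k\le n}\|\theta_k\|\ge\exp(n^c)$ for some $c>0$ and all large $n$.*

*c) Assume $\mathsf b=0$, $\delta_\star<2/3$ and $\mathsf a<\mathsf s$. There is $c>0$ such that, for every large $n$, some problem on $\mathbb R^3$ satisfying A1, with $g=0$, gives*

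$$F(\theta_n)\ge\exp(n^c)\,\|\theta_0-\theta_\star\|^2>0$$

*for the exact algorithm with a suitable $\theta_0$ and $H_0=\nabla f(\theta_0)$.*

Say that a tuning $(\gamma_\star,\mathsf a,\mathsf s)$ *guarantees the exponent* $r>0$ if the exact algorithm satisfies $F(\theta_n)\le Cn^{-r}(\|\theta_0-\theta_\star\|^2+\|\eta_0\|^2)$. Here $C$ must be uniform over $n$, the initial values, and the problems satisfying A1 with the given $L$.

**Corollary 4** *If $\mathsf b=0$ and $\delta_\star>2/3$, the largest exponent that can be guaranteed is $2$. If $\mathsf b>0$, or if $\mathsf b=0$ and $\delta_\star<2/3$, no tuning guarantees an exponent above $1-\min(\mathsf b,\mathsf s)$, and every exponent below $1-\mathsf b$ is guaranteed by a tuning with $\mathsf s=1$.*

The three accelerated algorithms tested in [1] have $\mathsf a=0$, and the smoothing tested there has $\mathsf b=0.9$. By Theorem 3b), each of the three combinations diverges when estimating a Gaussian mean. With $\mathsf s=1$, convergence is restored for $1.9<\mathsf a<2$, but no rate better than $n^{-0.1}$ can be guaranteed.

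We do not settle the boundary cases $\ell=1/2$ and $\mathsf a=1+\mathsf b$, nor the attainable exponents for $\mathsf s<1$. The counterexamples are unconstrained problems, and they are not binary graphical models.

## 5. PROOFS

For a sequence $\{x_n\}$, write $\Delta x_n:=x_n-x_{n-1}$.

### 5.1. Preliminaries

In Sections 5.1–5.3 we multiply $f,g,H_n$ by $\gamma_1$, so that $\gamma_1=1$ and $L\le1$. Set

$$T_n:=t_{n-1}=\tfrac{n+1}2,\quad F_n:=F(\theta_n),\quad v_n:=\Delta\theta_n,\quad u_n:=\nabla f(\vartheta_{n-1}),$$

with $v_0:=0$ and $u_0:=u_1$. By definition of the proximal map,

$$p_n:=(\vartheta_{n-1}-\theta_n)/\gamma_n=G_n+\xi_n,\qquad\xi_n\in\partial g(\theta_n).$$

Define

$$\begin{aligned}z_n&:=\theta_n-\theta_\star+(T_n-1)v_n,&\phi_n&:=\|z_n\|^2/2,\\ d_n&:=\gamma_nT_np_n,&D_n&:=g(\theta_\star)-g(\theta_n)+\langle\xi_n,\theta_n-\theta_\star\rangle\ge0.\end{aligned}$$

From (4),

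$$z_n=z_{n-1}-d_n,\qquad T_nv_n=(T_{n-1}-1)v_{n-1}-d_n,\tag{6}$$

so that $P_n:=\langle d_n,z_n\rangle=\phi_{n-1}-\phi_n-\|d_n\|^2/2$.

By A1, for every $x$,

$$f(\theta_n)-f(x)\le\langle u_n,\theta_n-x\rangle+\frac L2\|\theta_n-\vartheta_{n-1}\|^2-\frac1{2L}\|u_n-\nabla f(x)\|^2.$$

Add the subgradient inequality for $g$, and take $x=\theta_{n-1}$:

$$T_n^2(F_n-F_{n-1})\le T_n\langle u_n+\xi_n,T_nv_n\rangle+\frac L2\|d_n\|^2.\tag{7}$$

Combining instead $x=\theta_{n-1}$ and $x=\theta_\star$, with weights $T_n(T_n-1)$ and $T_n$, gives

$$T_n^2F_n-T_n(T_n-1)F_{n-1}+T_nD_n+\frac{Q_n}{2L}\le T_n\langle u_n+\xi_n,z_n\rangle+\frac L2\|d_n\|^2,\tag{8}$$

where $Q_n:=T_n(T_n-1)\|u_n-\nabla f(\theta_{n-1})\|^2$.

We need two more estimates. The proximal map is non-expansive and sends $\theta_\star-\gamma_n\nabla f(\theta_\star)$ to $\theta_\star$. By induction, there are numerical constants $C_n$ such that

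$$\|z_n\|+\|v_n\|+\|d_n\|\le C_n\Big(\|z_0\|+\sum_{k=0}^n\|\eta_k\|\Big).\tag{9}$$

Next, write $\eta_n':=\mathbb E[\eta_n|\mathcal F_{n-1}]$ and $\eta_n'':=\eta_n-\eta_n'$. If $x_n$ is $\mathcal F_{n-1}$-measurable and $\max_{n\le N}\|x_n\|^2\le V$, then

$$\mathbb E\max_{k\le N}\Big|\sum_{n\le k}\gamma_nT_n\langle\eta_n,x_n\rangle\Big|\le C(\mathcal B\,\mathbb EV)^{1/2},\tag{10}$$

and the same holds with $\eta_n''$ in place of $\eta_n$. This follows from A2 and the Cauchy–Schwarz inequality, using Minkowski's inequality for $\eta'$ and the Burkholder–Davis–Gundy inequality for $\eta''$.

### 5.2. Proof of Theorem 1

Let $W(q):=\sum_jw_jq^j$. Define power series $W_1,W_2$ by $1-W=(1-q)W_1$ and $\ell-W_1=(1-q)W_2$. Their coefficients are the tail sums and the iterated tail sums of $w$. Then

$$1=\big(1+\ell(1-q)\big)W+(1-q)^2\sum_jc_jq^j,\qquad\sum_jc_jq^j:=\ell W_1-W_2.$$

The moment assumption gives $\bar c:=\sum_j(1+j)|c_j|<\infty$, and $\bar c=0$ for geometric weights. Applying this identity to $\{H_n-H_0\}$ yields

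$$u_n+\xi_n=p_n+\ell\,\Delta G_n+\Delta R_n-\eta_n,\qquad R_n:=\sum_jc_j\Delta H_{n-j}.$$

Fix $N\ge1$. With sums over $1\le n\le N$, set

$$\mathcal S:=\sum\|d_n\|^2,\quad\mathcal Q:=\sum Q_n,\quad\mathcal N:=\|z_0\|^2+\|\eta_0\|^2+\sum n^2\|\eta_n\|^2,$$

and let $\Phi_N:=\max_{0\le n\le N}\phi_n$. Since $T_{n+1}(T_{n+1}-1)\le T_n^2$, summing (8) gives

$$T_N^2F_N+\phi_N+\frac{1-L}2\mathcal S+\frac{\mathcal Q}{2L}+\sum T_nD_n\le\phi_0+\sum T_n\langle\ell\Delta G_n+\Delta R_n-\eta_n,z_n\rangle.\tag{11}$$

Let $\epsilon>0$. We bound the three contributions to the last sum.

*The lag.* Since $\Delta G_1=w_0(\eta_1-\eta_0)$, the term $n=1$ is at most $C\mathcal N$ by (9). For $n\ge2$, write $\Delta G_n=\Delta p_n-\Delta\xi_n$. Monotonicity of $\partial g$ and the inequality $g(\theta_n)-g(\theta_{n-1})\ge\langle\xi_{n-1},v_n\rangle$ give

$$\langle\Delta\xi_n,z_n\rangle\ge\langle\Delta\xi_n,\theta_n-\theta_\star\rangle\ge D_n-D_{n-1}.$$

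Summing by parts,

$$-\ell\sum_{n=2}^NT_n\langle\Delta\xi_n,z_n\rangle\le\frac{3\ell}2\sum D_n\le\sum T_nD_n.$$

Next, $T_np_{n-1}=(1+1/n)d_{n-1}$, so (6) yields

$$\sum_{n=2}^NT_n\langle\Delta p_n,z_n\rangle=\Big[P_N+\sum_{n=2}^N\langle d_{n-1},d_n\rangle\Big]-P_1+\sum_{n=2}^N\frac{\langle d_{n-1},d_n\rangle-P_{n-1}}n.$$

As $P_N\le\phi_N+\|d_N\|^2/2$, the bracket is at most $\phi_N+\mathcal S$. Summation by parts gives $\sum_{n=2}^N(\phi_{n-1}-\phi_{n-2})/n\le\Phi_N/2$, so the last sum is at most $\Phi_N/2+\frac32\sum\|d_n\|^2/n$. We use (9) for $P_1$ and for the indices $n\le1/\epsilon$, and obtain

$$\ell\sum T_n\langle\Delta G_n,z_n\rangle\le\sum T_nD_n+\ell\big(\phi_N+\mathcal S+\Phi_N/2\big)+\epsilon\mathcal S+C_\epsilon\mathcal N.$$

*The remainder.* Since $R_0=0$ and $\sum_nT_n^{-2}<\infty$,

$$\begin{aligned}\sum T_n\langle\Delta R_n,z_n\rangle&=T_N\langle R_N,z_N\rangle+\sum_{n<N}\langle R_n,T_{n+1}d_{n+1}-z_n/2\rangle\\&\le\epsilon(\mathcal S+\Phi_N)+C_\epsilon\sum T_n^2\|R_n\|^2.\end{aligned}$$

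We have $T_n\le(1+j)T_{n-j}$ for $j<n$. Also $\Delta u_1=0$, and $\|\Delta u_n\|\le\|u_n-\nabla f(\theta_{n-1})\|+L\|p_{n-1}\|$ for $n\ge2$. Young's convolution inequality therefore gives

$$\sum T_n^2\|R_n\|^2\le\bar c^{\,2}\sum T_n^2\|\Delta H_n\|^2\le C\bar c^{\,2}(\mathcal Q+L^2\mathcal S+\mathcal N).$$

*The noise.* By (6), $-\sum T_n\langle\eta_n,z_n\rangle\le M_N+\epsilon\mathcal S+C_\epsilon\mathcal N$, where $M_N:=-\sum T_n\langle\eta_n,z_{n-1}\rangle$.

Inserting the three bounds in (11),

$$\begin{aligned}T_N^2F_N+(1-\ell)\phi_N&+\Big(\frac{1-2\ell-L}2-3\epsilon-C_\epsilon\bar c^{\,2}L^2\Big)\mathcal S+\Big(\frac1{2L}-C_\epsilon\bar c^{\,2}\Big)\mathcal Q\\&\le(\ell/2+\epsilon)\Phi_N+C_\epsilon(1+\bar c^{\,2})\mathcal N+M_N.\end{aligned}$$

If $\bar c=0$ and $L<1-2\ell$, take $\epsilon=(1-2\ell-L)/12$. Otherwise take $\epsilon=(1-2\ell)/12$, and then $L$ small enough. In both cases the coefficients of $\mathcal S$ and $\mathcal Q$ are non-negative, and

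$$T_N^2F_N+\phi_N/2\le\Phi_N/3+C\mathcal N+M_N.$$

This holds for every $N$, hence

$$\max_{1\le n\le N}T_n^2F_n+\Phi_N\le C\big(\mathcal N+\max_{n\le N}|M_n|\big).$$

Now $\mathbb E\mathcal N\le\mathcal B$, and $\mathbb E\Phi_N<\infty$ by (9). Applying (10) and letting $N\to\infty$ proves (5). ∎

### 5.3. Proof of Theorem 3a)

We first record a property of the recursion (2). If non-negative sequences satisfy $x_n\le(1-\delta_n)x_{n-1}+\delta_ny_n$, then for any real $r$,

$$\sum_{n=1}^Nn^rx_n\le C\Big(x_0+\sum_{n=1}^Nn^ry_n\Big).\tag{12}$$

Indeed, multiply by $n^r/\delta_n$ and sum. The coefficient of $x_N$ is at least $N^r$. For $n<N$, the coefficient of $x_n$ is $n^r(1+o(1))$ because $\mathsf b<1$. The finitely many initial terms are bounded directly from the recursion.

Set $\tilde z_n:=z_n+T_nv_n$ and

$$\mathcal E_n:=2\gamma_nT_n^2F_n+\phi_n+\tfrac12(T_n-1)^2\|v_n\|^2.$$

Add (7) and (8), multiply by $\gamma_n$ and use (6). For $n\ge2$ we have $2T_n-1=2T_{n-1}$, $\gamma_nT_n\le\gamma_{n-1}T_{n-1}$ and $\gamma_nL\le1/2$. Therefore

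$$\Delta\mathcal E_n+\frac n2\|v_n\|^2+\frac12\|d_n\|^2\le\gamma_nT_n\langle u_n-G_n,\tilde z_n\rangle.\tag{13}$$

Let $V_N:=\max_{1\le n\le N}\mathcal E_n+\sum_{n=1}^N(n\|v_n\|^2+\|d_n\|^2)$. Then $\|\tilde z_n\|^2\le CV_N$ for $1\le n\le N$. By (8), (9) and (13), $\mathbb EV_1\le C\mathcal B$ and $\mathbb EV_N<\infty$.

Define $\bar\eta_n:=(1-\delta_n)\bar\eta_{n-1}+\delta_n\eta_n''$ with $\bar\eta_0=0$, and write $u_n-G_n=e_n-\bar\eta_n$. Then $e_0=-\eta_0$ and

$$e_n=(1-\delta_n)(e_{n-1}+\Delta u_n)-\delta_n\eta_n'.$$

Put $\kappa:=\mathsf a-1-\mathsf b>0$. Since $\|\Delta u_n\|\le2\|v_{n-1}\|+\|v_{n-2}\|$ for $n\ge2$, (12) gives

$$\sum_{n\le N}\gamma_nT_n\|e_n\|\le C\Big(\|\eta_0\|+\sum_{n\le N}n\gamma_n\|\eta_n'\|+\sum_{n\le N}n^{-\kappa}\|v_n\|\Big).$$

In the last sum, the indices $n>n_0$ contribute at most $Cn_0^{-\kappa}V_N^{1/2}$, and the others are controlled by (9). Hence

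$$\mathbb E\sum_{n\le N}\gamma_nT_n|\langle e_n,\tilde z_n\rangle|\le Cn_0^{-\kappa}\,\mathbb EV_N+C_{n_0}(\mathcal B\,\mathbb EV_N)^{1/2}.$$

For the other part, write

$$\gamma_nT_n\bar\eta_n=\gamma_nT_n\eta_n''-\lambda_n\Delta\bar\eta_n,\qquad\lambda_n:=\gamma_nT_n(1/\delta_n-1).$$

By (6), $\tilde z_n=(\tilde z_{n-1}-v_{n-1})-2d_n$. So (10) and the Cauchy–Schwarz inequality bound the expected maximum of $|\sum_{n=2}^k\gamma_nT_n\langle\eta_n'',\tilde z_n\rangle|$, over $k\le N$, by $C(\mathcal B\,\mathbb EV_N)^{1/2}$.

Moreover $\lambda_n=O(n^{-\kappa})$ and $\Delta\lambda_n=O(n^{-1-\kappa})$. Summation by parts gives, for $k\le N$,

$$\Big|\sum_{n=2}^k\lambda_n\langle\Delta\bar\eta_n,\tilde z_n\rangle\Big|\le CV_N^{1/2}\Big(\sum_nn^{-2\kappa}\|\bar\eta_n\|^2\Big)^{1/2}.$$

By orthogonality, $\mathbb E\|\bar\eta_n\|^2\le(1-\delta_n)\mathbb E\|\bar\eta_{n-1}\|^2+\delta_n^2\sigma^2/m_n$. By (12), the last sum has expectation at most $C\sigma^2\sum_nn^{-2\kappa}\delta_n/m_n\le C\sigma^2\Sigma_1$.

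Summing (13) and choosing $n_0$ large, we get $\mathbb EV_N\le C\mathcal B+C(\mathcal B\,\mathbb EV_N)^{1/2}$. This proves (5). ∎

### 5.4. Convex functions along a spiral

For triples $(y_k,u_k,f_k)$, set $\Gamma_{jk}:=f_j-f_k-\langle u_k,y_j-y_k\rangle$. We use the following interpolation theorem [13, Theorem 4]. If a finite family satisfies $\Gamma_{jk}\ge\|u_j-u_k\|^2/(2L)$ for all $j,k$, then some convex $f$ with $L$-Lipschitz gradient has $f(y_k)=f_k$ and $\nabla f(y_k)=u_k$. By the Arzelà–Ascoli theorem, this extends to countable families.

The interpolant can be taken $\mu$-strongly convex if $0<\mu\le L/2$ and

$$\Gamma_{jk}\ge L^{-1}\|u_j-u_k\|^2+\mu\|y_j-y_k\|^2.\tag{14}$$

To see this, subtract $\mu\|y\|^2/2$ from the data and apply the theorem with the constant $L-\mu$, noting that $\langle u_j-u_k,y_j-y_k\rangle=\Gamma_{jk}+\Gamma_{kj}\ge0$.

Identify $\mathbb R^2$ with $\mathbb C$. **Since $\ell>1/2$, we can fix $\nu>0$ such that $\chi:=\ell-1-2\nu$ satisfies $|\chi|<1/2$.** For a large integer $K$, set

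$$\omega:=2\pi/K,\qquad\zeta:=\exp(\nu\omega^2+\mathrm i\omega),\qquad\rho:=1-1/\zeta.$$

A Taylor expansion gives $\rho=\mathrm i\omega\big(1-\mathrm i\omega(\nu+1/2)+O(\omega^2)\big)$, hence

$$-\rho^2(1+\ell\rho)=\omega^2\big(1+\mathrm i\chi\omega+O(\omega^2)\big).\tag{15}$$

The next lemma shows that a convex function can turn its gradient by the angle $\chi\omega$ at every point of the spiral $\{\zeta^k\}$.

**Lemma 5** *There is $\epsilon>0$, depending only on $\nu$ and $\chi$, with the following property. Let $\omega\le\epsilon$ and $0<h\le\epsilon L$, and let $\Psi$ be $h$-strongly convex with $2h$-Lipschitz gradient. Let $j\ne k$ be integers and $\varrho:=|\zeta|^{\max(j,k)}$. Suppose that, for $l\in\{j,k\}$,*

$$|y_l-\zeta^l|\le\epsilon\omega\varrho,\qquad|u_l-\nabla\Psi(y_l)-\mathrm ih\chi\omega\zeta^l|\le\epsilon h\omega\varrho,\qquad f_l=\Psi(y_l).$$

*Then (14) holds for this pair, with $\mu=\epsilon h$.*

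*Proof.* Let $\Lambda:=|\zeta^j-\zeta^k|$. If $K$ divides $j-k$, then $\Lambda\ge(1-e^{-2\pi\nu\omega})\varrho$. Otherwise $\Lambda\ge\varrho\sin\omega$. In both cases $\omega\varrho\le C\Lambda$. Therefore

$$y_j-y_k=\zeta^j-\zeta^k+O(\epsilon\Lambda),\qquad|u_j-u_k|\le Ch\Lambda,$$

and the right-hand side of (14) is $O(\epsilon h\Lambda^2)$.

With $\alpha:=(j-k)\omega$, we have $\Lambda^2\ge4|\zeta|^{j+k}\sin^2(\alpha/2)$. Either $\sin\alpha=0$ or $|\cot(\alpha/2)|\le2/\omega$, so

$$|\langle\mathrm i\zeta^k,\zeta^j-\zeta^k\rangle|=|\zeta|^{j+k}|\sin\alpha|\le\Lambda^2/\omega.$$

Strong convexity of $\Psi$ now gives $\Gamma_{jk}\ge h\Lambda^2\big(1/2-|\chi|-O(\epsilon)\big)$, which suffices for small $\epsilon$. ∎

The first iterates do not lie on the spiral. We accommodate them with a third coordinate.

**Lemma 6** *Let $g=0$, $\beta_k\in[0,1]$, and let $\{\gamma_k\}$ be non-increasing. Feed (3)–(4) with a finite or infinite sequence $H_k=u_k\in\mathbb C$, with $H_0=u_1$, and set $y_k:=\vartheta_{k-1}$. Suppose that, for some values $f_k$, (14) holds when $\max(j,k)>n_1$, and fails by at most $B\ge1$ otherwise.*

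*Then this trajectory is the projection on $\mathbb C$ of an exact run, with $H_0=\nabla f(\theta_0)$, on a $\mu'$-strongly convex $f:\mathbb C\times\mathbb R\to\mathbb R$ with $L$-Lipschitz gradient. The first $n_1$ query points of that run are distinct. For fixed $L$ and $\gamma_1$, the numbers $1/\mu'$ and $\|\nabla f(\theta_0)\|$ are polynomially bounded in $n_1,B,1/\mu,1/\gamma_{n_1},|u_1|$.*

*Proof.* Let $\varepsilon:=\min\big(L/4,\,1/(2\gamma_1n_1^2)\big)$ and $\mu':=\min(\mu,\varepsilon/8)$. Run the exact algorithm on $x\mapsto\varepsilon x^2/2$ from $M>0$, with $H_0=\varepsilon M$, and mark its variables with primes. We have $y'_k-y'_{k+1}=\gamma_kG'_k-\beta_k\Delta\theta'_k$. As long as the queries stay in $[M/2,M]$, this gives

$$\gamma_k\varepsilon M/2\le y'_k-y'_{k+1}\le(k+1)\gamma_1\varepsilon M.$$

By the choice of $\varepsilon$, they stay there up to the index $n_1$.

The data $(y'_k,\varepsilon y'_k,\varepsilon y_k'^2/2)$ satisfy (14), with $\mu'$, with a surplus of at least $\varepsilon|y'_j-y'_k|^2/8$. For distinct $j,k\le n_1$, this surplus is at least $\varepsilon^3\gamma_{n_1}^2M^2/32$. Choose $M$ so that this quantity equals $B$.

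Both sides of (14) add over coordinates, so the combined data satisfy (14) for all pairs. Let $f$ interpolate them. By induction, the exact run on $f$ reproduces both trajectories. ∎

### 5.5. Proof of Theorem 2

Set $h:=\omega^2/\gamma$ and

$$\hat h:=\frac{-\rho^2}{\gamma(1-\rho^2)W(1/\zeta)}.$$

Since $\ell<\infty$, $W(1/\zeta)=1-\ell\rho+o(\omega)$. By (15), $\hat h=h(1+\mathrm i\chi\omega+o(\omega))$. Fix $K$ so large that $\omega\le\epsilon$, $h\le\epsilon L$ and $|\hat h-h(1+\mathrm i\chi\omega)|\le\epsilon h\omega/2$.

Feed the algorithm with $u_k:=\hat h\zeta^k$. Then $\zeta^{-k}G_k\to\hat hW(1/\zeta)$. We have $\Delta\theta_k=\beta_{k-1}\Delta\theta_{k-1}-\gamma G_k$, with $\beta_k\to1$ and $|\zeta|>1$. It follows that

$$\zeta^{-k}\Delta\theta_k\to\frac\rho{1-\rho^2},\qquad\zeta^{-k}\theta_k\to\frac1{1-\rho^2},\qquad\zeta^{-k}y_k=\zeta^{-k}(\theta_k+\gamma G_k)\to1.$$

Thus Lemma 5, with $\Psi=h|\cdot|^2/2$, applies as soon as $\max(j,k)$ exceeds some $n_1$. Lemma 6 provides $f$, and $\liminf_n\|\theta_n\|^{1/n}\ge|\zeta|>1$.

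It remains to replace $f$ by a likelihood. Carry out the construction with $L/2$ in place of $L$, and now let $y_k\in\mathbb R^3$ denote the query points. By Lemma 6 and the proof of Lemma 5, they are uniformly separated. Replacing $f$ by $\lambda^2f(\cdot/\lambda)$ multiplies the trajectory by $\lambda$ and preserves the curvature bounds. We may therefore assume that the points are $2R$-separated, with $R$ as large as we wish.

Let $\psi$ be smooth, supported in the unit ball, and equal to $1$ near $0$. For a sequence $e=\{e_k\}$ with $\|e_k\|\le\sqrt{3L}$, set

$$f_e(y):=f(y)+\sum_k\langle e_k,y-y_k\rangle\,\psi\Big(\frac{y-y_k}R\Big),\qquad A_e(\theta):=\log\int_{\mathbb R^3}e^{\langle\theta,x\rangle-f_e^*(x)}\,\mathrm dx,$$

where $f_e^*$ is the convex conjugate. The Hessian of the perturbation is $O(1/R)$. For large $R$, $f_e$ is thus $\mu'/2$-strongly convex with $L$-Lipschitz gradient.

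The density proportional to $e^{\langle\theta,x\rangle-f_e^*(x)}$ has mean $\nabla A_e(\theta)$, covariance $\nabla^2A_e(\theta)$ and mode $x_\theta=\nabla f_e(\theta)$. The Brascamp–Lieb inequality [14] bounds the covariance of a $1/L$-strongly log-concave law by $L\,\mathrm{Id}$. The Cramér–Rao inequality bounds it below by $(\mu'/2)\,\mathrm{Id}$. Integration by parts gives

$$3=\mathbb E\langle\nabla f_e^*(X)-\theta,X-x_\theta\rangle\ge L^{-1}\,\mathbb E\|X-x_\theta\|^2.$$

Hence $e\mapsto\{\nabla f_e(y_k)-\nabla A_e(y_k)\}_k$ maps our product of balls into itself.

This map is continuous for the product topology. Indeed, $f_e-f$ is uniformly bounded and depends locally on finitely many $e_k$, so the conjugates converge pointwise and dominated convergence applies. By the Schauder–Tychonoff theorem the map has a fixed point $e$, for which

$$\nabla A_e(y_k)=\nabla f_e(y_k)-e_k=\nabla f(y_k)\quad\text{for all }k.$$

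The runs on $A_e$ and on $f$ therefore coincide. Up to a constant, $A_e$ is the negative log-likelihood of the observation $x=0$ in this family. ∎

### 5.6. Proof of Theorem 3b)

Write $x\wedge y:=\det(x,y)$ and $v_n:=\Delta\theta_n$, with $v_0=0$ and $\beta_0=0$. Set

$$\mathsf A_n:=\theta_n\wedge v_n,\qquad\mathsf B_n:=G_n\wedge\theta_n,\qquad\mathsf C_n:=G_n\wedge v_n.$$

With $(\beta,\gamma,\delta):=(\beta_n,\gamma_{n+1},\delta_{n+1})$, the algorithm reads $G_{n+1}=(1-\delta)G_n+\delta L(\theta_n+\beta v_n)$ and $v_{n+1}=\beta v_n-\gamma G_{n+1}$. Hence

$$\begin{aligned}\mathsf A_{n+1}&=\beta(1-\gamma\delta L)\mathsf A_n+\gamma(1-\delta)\mathsf B_n,\\ \mathsf B_{n+1}&=(1-\delta)(\mathsf B_n+\beta\mathsf C_n),\\ \mathsf C_{n+1}&=\beta(1-\delta)\mathsf C_n+\beta\delta L\,\mathsf A_n.\end{aligned}$$

All the coefficients are non-negative, and $\mathsf A_0=\mathsf C_0=0$. Up to a reflection, $\mathsf B_0>0$. The three sequences are then non-negative, and $\mathsf B_n>0$.

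Set $\epsilon_n:=\delta_n+1/t_n$, $x_n:=\gamma_n/(4\delta_n)$, $x'_n:=x_n/(4\epsilon_n)$, and

$$J_n:=\mathsf A_n+x_n\mathsf B_n+x'_n\mathsf C_n.$$

We have $1-\beta_n\le2/t_n$ and $1/n=o(\delta_n)$. The assumption on $\mathsf a$ gives $1/t_n=o(\gamma_n/\epsilon_n)$. The coefficients of $\mathsf A_n$, $x_n\mathsf B_n$ and $x'_n\mathsf C_n$ in $J_{n+1}$ are therefore at least, respectively,

$$1+\frac{(1-o(1))\gamma_nL}{16\epsilon_n},\qquad1+(3-o(1))\delta_n,\qquad1+(2-o(1))\epsilon_n.$$

Each eventually exceeds $1+n^{c'-1}$ for some $c'\in(0,1)$, so $\log J_n$ grows at least like $n^{c'}$. Finally, $G_n=(\beta_{n-1}v_{n-1}-v_n)/\gamma_n$ implies $J_n\le n^C\max_{n-2\le k\le n}\|\theta_k\|^2$ for large $n$. ∎

### 5.7. Proof of Theorem 3c)

Here $\ell=1/\delta_\star-1>1/2$. Given the horizon $n$, choose $K$ so that $\omega^2$ is of order $n^{-(\mathsf a+\mathsf s)/2}$. Set $k_0:=n-\lfloor n/\log n\rfloor$, $h_k:=\omega^2/\gamma_k$ and $h:=h_{k_0}$. As $n\to\infty$, uniformly over $k_0\le k\le n$,

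$$h\to0,\qquad h_k\sim h,\qquad1-\beta_k=o(\omega^2),\qquad1/n=o(\omega^2).$$

Prescribe $\theta_k:=0$ for $k<k_0$ and $\theta_k:=\zeta^{k-k_0}$ for $k_0\le k\le n$. This trajectory is produced by the inputs $u_k:=G_k+\ell\Delta G_k$, where $G_0:=0$, $G_k:=(y_k-\theta_k)/\gamma_k$ and $y_k=\vartheta_{k-1}$. For $k\ge k_0+2$,

$$y_k-\theta_k=-\theta_k\big(\rho^2+(1-\beta_{k-1})\rho/\zeta\big)=-\theta_k\rho^2(1+o(\omega)).$$

By (15), for $k\ge k_0+3$,

$$u_k=h_k\theta_k\big(1+\mathrm i\chi\omega+o(\omega)\big).$$

Let $\Psi$ be the radial function with $\Psi(0)=0$ and $\nabla\Psi(y)=P(|y|)\,y$. Here $P(|\zeta|^{x-k_0}):=\omega^2x^{\mathsf a}/\gamma_\star$ for real $x\in[k_0,n]$, and $P$ is extended continuously by constants. Then $P\sim h$, $P\ge h$, and $0\le rP'(r)\le Ch/(n\omega^2)=o(h)$. The Hessian eigenvalues $P$ and $P+rP'$ thus lie in $[h,2h]$ for large $n$. Also $\nabla\Psi(\theta_k)=h_k\theta_k$. Put $f_k:=\Psi(y_k)$.

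After shifting the indices by $k_0$, the conditions of Lemma 5 hold at every $k\ge k_0+3$. The earlier data are polynomially bounded in $n$. They too satisfy these conditions once the other index of the pair exceeds $n_1$, where $|\zeta|^{n_1-k_0}$ is of the order of a large fixed power of $n$. We have $n_1-k_0=O(\omega^{-2}\log n)$, so $n_1<n$.

Lemma 6 now applies with polynomially bounded parameters. Hence $1/\mu'$ and $\|\theta_0-\theta_\star\|\le\|\nabla f(\theta_0)\|/\mu'$ are polynomially bounded in $n$, whereas $\|\theta_n\|\ge\exp(\nu\omega^2\lfloor n/\log n\rfloor)$. Since $(\mathsf a+\mathsf s)/2<1$ and $F(\theta_n)\ge\mu'\|\theta_n-\theta_\star\|^2/2$, the claim follows. ∎

### 5.8. Proof of Corollary 4

The attainable exponents are given by Theorems 1 and 3a), with $\sigma=0$.

For the upper limits, set $\Lambda_n:=\sum_{k\le n}\gamma_kt_{k-1}$ and $\varsigma:=\min(L,1/\Lambda_n)/2$. Take $g=0$, and let $f$ be the Huber function on $\mathbb R$, equal to $Lx^2/2$ for $|x|\le\varsigma/L$ and with slopes $\pm\varsigma$ outside. Start from $\theta_0=1$ and $H_0=\varsigma$.

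For any $\mathsf s$, the points $z_k=\theta_{k-1}+t_{k-1}\Delta\theta_k$, with $z_0=1$, satisfy $z_k=z_{k-1}-\gamma_kt_{k-1}G_k$. Both $\theta_k$ and $\vartheta_k$ are convex combinations of $z_0,\dots,z_k$. As $|G_k|\le\varsigma$, we get $\theta_n\ge1/2$ and $F(\theta_n)\ge\varsigma/4$.

A guaranteed exponent therefore satisfies $r\le1+\mathsf s-\mathsf a\le2$. If $\mathsf b>0$, or if $\mathsf b=0$ and $\delta_\star<2/3$, Theorems 3b) and 3c) also force $\mathsf a\ge\mathsf s+\min(\mathsf b,\mathsf s)$. Thus $r\le1-\min(\mathsf b,\mathsf s)$. ∎

## 6. REFERENCES

[1] G. Fort, L. Risser, Y. Atchadé, and E. Moulines, "Stochastic FISTA algorithms: so fast?," in *IEEE Statistical Signal Processing Workshop*, 2018.

[2] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, pp. 183–202, 2009.

[3] G. Fort, E. Ollier, and A. Samson, "Stochastic proximal-gradient algorithms for penalized mixed models," *Stat. Comput.*, vol. 29, 2019.

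[4] B. Delyon, M. Lavielle, and E. Moulines, "Convergence of a stochastic approximation version of the EM algorithm," *Ann. Statist.*, vol. 27, pp. 94–128, 1999.

[5] Y. F. Atchadé, G. Fort, and E. Moulines, "On perturbed proximal gradient algorithms," *J. Mach. Learn. Res.*, vol. 18, 2017.

[6] M. Schmidt, N. Le Roux, and F. Bach, "Convergence rates of inexact proximal-gradient methods for convex optimization," in *NIPS*, 2011.

[7] J.-F. Aujol and C. Dossal, "Stability of over-relaxations for the forward-backward algorithm, application to FISTA," *SIAM J. Optim.*, vol. 25, pp. 2408–2433, 2015.

[8] B. Shi, S. S. Du, M. I. Jordan, and W. J. Su, "Understanding the acceleration phenomenon via high-resolution differential equations," *Math. Program.*, vol. 195, pp. 79–148, 2022.

[9] F. Alvarez and H. Attouch, "An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping," *Set-Valued Anal.*, vol. 9, pp. 3–11, 2001.

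[10] M. Assran and M. Rabbat, "On the convergence of Nesterov's accelerated gradient method in stochastic settings," arXiv:2002.12414, 2020.

[11] D. Yarotsky and M. Velikanov, "SGD with memory: fundamental properties and stochastic acceleration," arXiv:2410.04228, 2024.

[12] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291, 2023.

[13] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, vol. 161, pp. 307–345, 2017.

[14] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, pp. 366–389, 1976.
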